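# The Limits of Speedup for the Averaged Local Gradient in Decentralized Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ge and Chang showed that local stochastic gradient tracking (LSGT), with $N$ agents, $E$ local steps and $T$ rounds, reduces the squared norm of the averaged local gradient to $O(1/\sqrt{NET})$. We determine how far this linear speedup can be improved for the same criterion. Let the root-mean-square tolerances be $\epsilon$ for the averaged gradient and $\kappa\epsilon/L$ for the consensus error, where $1\le\kappa<\infty$. For $L$-smooth costs in arbitrary dimension, bounded-variance noise and small $\epsilon$, the best speedup in the expected number of stochastic gradients per agent is $N\min\{\kappa,N\}$, up to a factor $\log^2N$. For identical local costs it is $N\min\{\kappa,N^2\}$, up to constants. The lower bounds hold for all randomized algorithms with unlimited communication. If the local costs are bounded below and consensus is not required, the optimal rate for $T\gtrsim N^5E^3$ is $\Theta(1/(N\sqrt{ET}))$, and it is attained without communication. These gains concern the averaged local gradient, not the gradient at one common model.**

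## I. INTRODUCTION

Large learning tasks are often shared among $N$ networked agents, each of which samples its own data. Together they solve

$$\min_{y\in\mathbb R^p}F(y)\triangleq\frac1N\sum_{n=1}^Nf_n(y),\tag{1}$$

where the local costs $f_n$ are smooth and possibly non-convex. A decentralized method ends with one model per agent, $Y=(y_1,\dots,y_N)$. With $\bar y$ their mean, its two optimality residuals are

$$\mathcal G(Y)=\Big|\frac1N\sum_n\nabla f_n(y_n)\Big|^2,\qquad \mathcal C(Y)=\frac1N\sum_n|y_n-\bar y|^2 .$$

The vector inside $\mathcal G$ is the one that gradient tracking estimates.

Ge and Chang [1], [2] state their guarantee for LSGT in terms of $\mathcal G$. For large $T$ and $E\le(T/N^5)^{1/3}$, they obtain $\mathbb E\mathcal G=O(1/\sqrt{NET})$ at a random round, with no uniform bound on data heterogeneity. Related analyses, such as [3], [4], study the network-dependent terms.

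Linear speedup is known to be optimal for making $|\nabla F|$ small at a single point [5], [6]. Deterministic lower bounds are also known for a fixed combination of stationarity and consensus residuals [7]. These results do not settle the rate of $\mathcal G$, because gradients taken at different points can cancel.

Such cancellation is studied for a single function under the name of Goldstein stationarity [8]–[10]. A Goldstein certificate may average the full gradient $\nabla F$ over arbitrarily many points. In $\mathcal G$, each agent contributes one point and only its own gradient.

In this paper, we determine how much cancellation is possible under this restriction. The optimal speedup grows in proportion to the allowed disagreement and then saturates. It saturates at $N^2$ for heterogeneous data, up to logarithms, and at $N^3$ for identical costs. To our knowledge, neither limit was known. Table I summarizes the results.

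**TABLE I: Speedup in expected stochastic gradients per agent, for small $\epsilon$ and up to constants**

| Source | Local costs | Consensus tolerance | Attained | Limit |
|---|---|---|---|---|
| LSGT [1] | general | not in the criterion | $N$ | not studied |
| [5], [6] | general | one common model | $N$ | $N$ |
| This paper | general | $\kappa\le N^{1-c}$, fixed $c>0$ | $N\kappa$ | $N\kappa$ |
| This paper | general | any $\kappa$ | $N\min\{\kappa,N\}/\log^2N$ | $N\min\{\kappa,N\}$ |
| This paper | identical | $\kappa<\infty$ | $N\min\{\kappa,N^2\}$ | $N\min\{\kappa,N^2\}$ |
| This paper | each bounded below | none | $N^2$, no communication | $N^2$ |

**Notation:** $|\cdot|$ is the Euclidean norm. For $X=(x_1,\dots,x_N)$, we write $\bar x$ for the mean, $X_\perp=(x_n-\bar x)_n$, and $\|X\|^2=\frac1N\sum_n|x_n|^2$, with the matching inner product. Also, $\mathbf 1u=(u,\dots,u)$. Unless stated otherwise, $\lesssim$ and $\gtrsim$ hide absolute constants.

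## II. PROBLEM SETTING

There are $N\ge2$ agents, and the initial model is $0$. We use the smoothness and noise conditions of [1], with the mini-batch size absorbed into $\sigma>0$.

**Assumption 1** *The communication graph is undirected and connected.*

**Assumption 2** *Every $\nabla f_n$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Assumption 3** *A call to agent $n$'s oracle at $y$ uses fresh independent randomness. It returns a vector with mean $\nabla f_n(y)$ and variance at most $\sigma^2$.*

The dimension is unrestricted, and nothing else is assumed about the oracle. One result uses the stronger condition

$$\frac1N\sum_n\big(f_n(0)-\inf f_n\big)\le\Delta,\tag{2}$$

which nonnegative losses satisfy with $\Delta=F(0)$.

Our methods average along a spanning tree instead of using a mixing matrix. An exact average, together with any shared random numbers, reaches all agents in $\tau\le2N$ rounds.

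For $\kappa\in[1,\infty]$, a random output $Y$ is an **$(\epsilon,\kappa)$-solution** if

$$\mathbb E\mathcal G(Y)\le\epsilon^2,\qquad \mathbb E\mathcal C(Y)\le(\kappa\epsilon/L)^2 .$$

The **cost** $K$ is the expected total number of oracle calls divided by $N$. The **speedup** is the ratio of the single-agent cost $L\Delta\sigma^2/\epsilon^4$ to $K$. A method is **synchronous** if it runs for $T$ rounds and each agent makes at most $E$ calls per round, as in LSGT. In that case $K\le ET$.

Throughout, for a small absolute constant $c_0\le1$, we assume

$$N^2\epsilon^2\le c_0L\Delta.\tag{3}$$

## III. PROPOSED ALGORITHM

Momentum makes a time average of the gradients much smaller than the individual gradients. If each agent reports its model from an independently chosen time, the average over agents approximates this time average.

We apply this idea to the penalty function

$$\Psi(X)=\frac1N\sum_nh_n(x_n)+\frac\rho2\|X_\perp\|^2,$$

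where $h_n$ and $\rho\ge0$ are specified below.

---

**Algorithm 1** Momentum with independently sampled outputs

**Initialize:** Choose $Z^0$ and integers $H\ge1$, $M\ge2H$. Set $u^0=0$, $\theta=1-1/H$, $\gamma=1/(8L)$ and $\eta=2\gamma H/N$.

**for** $t=1,\dots,M$ **do**

1. Draw a common $\alpha_t\sim\mathrm{Exp}(1)$ and set $X^t=Z^{t-1}-\gamma\theta\alpha_t\mathbf 1u^{t-1}$.
2. Obtain an estimate $G^t=(g_n^t)_n$ of $(\nabla h_n(x_n^t))_n$, and compute its mean $\bar g^t$.
3. Set $u^t=\theta u^{t-1}+\bar g^t$.
4. Set $Z^t=X^t-2\gamma\mathbf 1\bar g^t-\eta(G^t+\rho X^t)_\perp$.

**end for**

**Sample:** Draw a common $\hat t$ uniformly from $\{H,\dots,M\}$. Each agent independently draws $t_n\in\{1,\dots,\hat t\}$ with probability proportional to $\theta^{\hat t-t_n}$, where $0^0=1$.

---

Each iteration needs one network average, since $\bar x^t$ can be updated locally. We use three versions, each with a batch size $S$. Running the recursion with *one block* means setting $N=1$ in it, so that the last term of step 4 vanishes.

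**Shared version.** The agents jointly run one block with $h=F$ and $Z^0=0$. The estimate is the average of their $N$ batches. Agent $n$ returns $x^{t_n}$.

**Isolated version.** Agent $n$ runs its own independent block with $h=f_n$ and $Z^0=0$, including its own $\hat t$. It returns its sampled iterate and never communicates.

**Envelope version.** Take an integer $m\ge2$, set $\rho=2mL$, and let

$$h_n(x)=\max_y\Big\{f_n(y)-\frac\rho2|y-x|^2\Big\}.\tag{4}$$

To estimate $\nabla h_n(x_n)$, agent $n$ uses the recursion

$$y^{(0)}=\bar x,\qquad y^{(j+1)}=x_n+g^{(j)}/\rho,\tag{5}$$

where $g^{(j)}$ averages $Sm^j$ oracle calls at $y^{(j)}$. Let $\tilde g^{(j)}$ average $Sm^j$ fresh calls at $y^{(j-1)}$. The agent privately draws a level $I$, with $\Pr(I=j)=m^{-j}$ for $1\le j\le J$ and $I=0$ otherwise. It runs (5) only to level $I$ and uses

$$g_n=g^{(0)}+\mathbb 1_{\{I\ge1\}}\,m^I\big(g^{(I)}-\tilde g^{(I)}\big).\tag{6}$$

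The initial point is $Z^0=-G^0_\perp/\rho$, where $g_n^0$ averages $\lceil\sigma^2/(L\Delta)\rceil$ calls at $0$. At the end, agent $n$ runs (5) afresh with $(x_n^{t_n},\bar x^{t_n})$ and returns $y^{(J)}$.

**Remark 1** *(Role of the envelope)* Step 4 keeps each local gradient nearly constant over the sampling window. With $h_n=f_n$, however, $\Psi$ can be unbounded below even though $F$ is bounded below. Maximizing in (4) gives $\Psi(X)\ge F(\bar x)$ for any heterogeneity. Moreover, every gradient of $h_n$ is a gradient of $f_n$ at another point, so it can be used in $\mathcal G$.

**Remark 2** *(Comparison with [8], [9])* Exponentially scaled momentum and geometric sampling weights come from Zhang and Cutkosky [9], who build on [8]. Our dependence on $\kappa$ below saturation corresponds to the Goldstein rates of [8] at radius $\kappa\epsilon/L$. Independent sampling is Maurey's empirical method [11]. Combining these ideas directly reaches $\kappa=\sqrt N$, and the work here lies in going beyond that value. The envelope (4) is the sup-convolution of [12], and (6) adapts the multilevel estimators of [13], [14].

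## IV. CONVERGENCE ANALYSIS

**Theorem 1** *Let Assumptions 1–3 and (3) hold. In each case below, a version of Algorithm 1 returns an $(\epsilon,\kappa)$-solution at the stated cost.*

*(a) Suppose that $\kappa\le\sqrt N$, or that $f_1=\dots=f_N$ and $\kappa\le N^2$. Then*

$$K\lesssim\frac{L\Delta}{\sqrt\kappa\,\epsilon^2}+\frac{L\Delta\sigma^2}{N\kappa\epsilon^4}.$$

*For every $E$, the method can be run synchronously with*

$$T\lesssim\frac{\tau L\Delta}{\sqrt\kappa\,\epsilon^2}+\frac{L\Delta\sigma^2}{N\kappa E\epsilon^4}.$$

*(b) For arbitrary local costs and $\kappa\le N$,*

$$K\lesssim\frac{\Lambda L\Delta}{\sqrt\kappa\,\epsilon^2}+\frac{\Lambda^2L\Delta\sigma^2}{N\kappa\epsilon^4},\qquad \Lambda=\frac{\log(2N)}{\log(2N/\kappa)} .$$

*The method uses $O(\tau L\Delta/(\sqrt\kappa\epsilon^2))$ rounds, with a random number of oracle calls per round.*

*(c) Under (2), with $\kappa=\infty$ and no communication, each agent makes a deterministic number of calls*

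$$K\lesssim\frac{L\Delta}{N\epsilon^2}+\frac{L\Delta\sigma^2}{N^2\epsilon^4}.$$

The proof is in Appendices A and B. One energy inequality bounds both the momentum and the gradient of $\Psi$. The first bound controls the conditional mean of the averaged local gradient, and the second controls its variance.

## V. LOWER BOUNDS

**Theorem 2** *Let (3) hold. Consider any randomized algorithm, with unlimited communication, that returns an $(\epsilon,\kappa)$-solution on every instance of the stated class satisfying Assumptions 1–3.*

*(a) For $1\le\kappa\le\infty$, even on the class satisfying (2), its worst-case cost obeys*

$$K\gtrsim\frac{L\Delta}{N\epsilon^2}+\frac{L\Delta\sigma^2}{N\min\{\kappa,N\}\epsilon^4}.$$

*(b) For $1\le\kappa<\infty$, on the class with $f_1=\dots=f_N$, its worst-case cost obeys*

$$K\gtrsim\frac{L\Delta\sigma^2}{N\min\{\kappa,N^2\}\epsilon^4}.$$

The proof is in Appendix C. It limits cancellation by placing the local gradients in orthogonal subspaces for (a), and essentially in one orthant for (b).

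A solution for one value of $\kappa$ is also a solution for every larger value. When $\sigma\ge N\epsilon$, the stochastic terms dominate in Theorem 1, so the two theorems give Table I. We next express them in the form used in [1].

**Corollary 1** *Treat $L,\Delta,\sigma$ as constants, and let $T\ge CN^5E^3$ for a large constant $C$. The smallest worst-case value of $\mathbb E\mathcal G$ among synchronous methods is:*

1. *$\Theta\big(1/(N\sqrt{ET})\big)$ under (2), with no consensus requirement;*
2. *$\Theta\big(1/(N^{3/2}\sqrt{ET})\big)$ for identical costs, subject to $\mathbb E\mathcal C\le1$;*
3. *between $\Omega\big(1/(N\sqrt{ET})\big)$ and $O\big(1/(N^{3/4}\sqrt{ET})\big)$ for general costs, subject to $\mathbb E\mathcal C\le1$.*

*In case 3, the rate $O\big(\log(2N)/(N\sqrt{ET})\big)$ is attainable in $T$ rounds if the per-round limit is replaced by $K\le ET$. The same lower bound still applies.*

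*Proof:* For the lower bounds, insert $K\le ET$ into Theorem 2, taking $\kappa=\max\{1,L/\epsilon\}$ in case 2. For the upper bounds, let $\epsilon^2$ be a large constant times the stated rate. Use Theorem 1(c) in case 1, and Theorem 1(a) with $\kappa=N^2$ and $\kappa=\sqrt N$ in cases 2 and 3. Use Theorem 1(b) with $\kappa=N$ for the last claim.

Averaging takes $O(\tau\sqrt{NET})$ rounds, which is at most $T/2$ for large $C$. Condition (3) holds because $ET\ge CN^5$. For the finite values of $\kappa$ used, the same inequality gives $(\kappa\epsilon/L)^2=O(N^{5/2}/\sqrt{ET})\le1$. ∎

**Remark 3** *(Impact of the consensus tolerance)* An $(\epsilon,\kappa)$-solution guarantees only $\mathbb E|\nabla F(\bar y)|^2\le(1+\kappa)^2\epsilon^2$, so there is no conflict with [5], [6]. Linear speedup is optimal in order exactly when $\kappa$ stays bounded as $N$ grows. Case 1 also shows that a rate for $\mathcal G$ alone does not demonstrate a benefit from cooperation. It should be read together with a consensus bound, such as the one for LSGT in [2].

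**Remark 4** *(Impact of heterogeneity)* For bounded $\kappa$, heterogeneity does not change the order of the leading cost. For $N^2\le\kappa<\infty$, it increases that cost by a factor of $N$, up to logarithms. No tracking mechanism can remove this factor.

## VI. CONCLUSION

For the stationarity criterion of [1], the best speedup in expected oracle cost is quadratic in $N$ for heterogeneous data, up to logarithms, and cubic for identical costs under a finite consensus tolerance. We have also determined the tolerance that each intermediate speedup requires, with the same precision.

Two gaps remain for general costs: the factor $\Lambda^2$ near $\kappa=N$, and whether a synchronous method can match the lower bound for $\sqrt N<\kappa\le N$. We do not claim that the network-dependent round counts are optimal.

## APPENDIX

### A. Two lemmas on Algorithm 1

In this part $N$ is the number of blocks. Let each $\nabla h_n$ be $2L$-Lipschitz, and let $\Delta_0=\mathbb E\Psi(Z^0)-\inf\Psi$ be finite. Assume that

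$$N=1,\qquad\text{or}\qquad 3\le H\le N\ \text{ and }\ \eta(2L+\rho)\le3/H.\tag{7}$$

Put $A^t=(\nabla h_n(x_n^t))_n$ and $R^t=\nabla\Psi(X^t)=A^t+\rho X^t_\perp$, so that $\bar r^t=\bar a^t$. Write $G^t=A^t+B^t+\Xi^t$, where $B^t$ is the bias given the history up to $X^t$. The blocks of $\Xi^t$ are conditionally independent and centered.

For a random sequence $c^t$, let $[c]=\frac1M\sum_{t=1}^M\mathbb Ec^t$. Define

$$\beta^2=[\|B\|^2],\qquad\nu^2=[\|\Xi\|^2],\qquad\Gamma=\frac{8L\Delta_0}M+\frac{4\nu^2}N+3H\beta^2 .$$

In every version, the conditional second moment of $G^t$ grows at most quadratically in $X^t$. Hence these quantities are finite by induction.

**Lemma 1** *We have*

$$\frac{[|u|^2]}{4H}+[|\bar a|^2]+\frac HN[\|R_\perp\|^2]\le\Gamma .$$

*Proof:* If $\varphi'$ is Lipschitz and $\alpha\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb E\varphi(\alpha)-\varphi(0)=\mathbb E\varphi'(\alpha)$. Applied to step 1, this gives

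$$\mathbb E\big(\Psi(X^t)-\Psi(Z^{t-1})\big)=-\gamma\theta\,\mathbb E\langle\bar a^t,u^{t-1}\rangle .$$

Substitute $\bar a^t=\bar g^t-\bar b^t-\bar\xi^t$. By step 3 and Young's inequality, the right side is at most

$$-\frac\gamma2\mathbb E\big(|u^t|^2-\theta^2|u^{t-1}|^2-|\bar g^t|^2\big)+\frac\gamma{4H}\mathbb E|u^{t-1}|^2+\gamma H\,\mathbb E\|B^t\|^2.\tag{8}$$

For step 4, use

$$\Psi(X^t+V)\le\Psi(X^t)+\langle R^t,V\rangle+L|\bar v|^2+\frac{2L+\rho}2\|V_\perp\|^2 .$$

The mean part $\bar v=-2\gamma\bar g^t$ contributes $-2\gamma\langle\bar a^t,\bar g^t\rangle+\frac\gamma2|\bar g^t|^2$. Adding the term $\frac\gamma2|\bar g^t|^2$ from (8) gives

$$\gamma|\bar g^t-\bar a^t|^2-\gamma|\bar a^t|^2,$$

and $[|\bar g-\bar a|^2]\le\beta^2+\nu^2/N$.

The remaining part is $V_\perp=-\eta(R^t+B^t+\Xi^t)_\perp$, which vanishes if $N=1$. Otherwise, use (7) and the identity $-2\langle R,R+B\rangle=\|B\|^2-\|R\|^2-\|R+B\|^2$. Its expected contribution is at most

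$$\frac{\gamma H}N\mathbb E\big(\|B^t\|^2-\|R^t_\perp\|^2\big)+\frac{3\gamma}N\mathbb E\|\Xi^t\|^2 .$$

Sum over $t$, use $u^0=0$ and $1-\theta^2\ge1/H$, and divide by $\gamma M$. ∎

Let $\mathcal F$ be generated by the run and $\hat t$. Put $\hat s=t_1$ and $\mu=\mathbb E(\bar a^{\hat s}\mid\mathcal F)$.

**Lemma 2** *We have*

$$\mathbb E|\bar a^{\hat s}|^2\lesssim\Gamma,\qquad\mathbb E|\mu|^2\lesssim\frac\Gamma H,\qquad L^2\mathbb E|\bar x^{\hat s}-\bar x^{\hat t}|^2\lesssim H^3\Gamma.\tag{9}$$

*If $N>1$, then also*

$$\mathbb E\|R^{\hat s}\|^2+\rho^2\mathbb E\|X_\perp^{\hat s}-X_\perp^{\hat t}\|^2\lesssim N\Gamma/H.\tag{10}$$

*Proof:* The sampled times are independent of the run. Since $M\ge2H$ and $\sum_{s\le t}\theta^{t-s}\ge H/2$ for $t\ge H$,

$$\Pr(\hat t=t,\ \hat s=t-k)\le4\theta^k/(MH).$$

Each index lies in at most $k$ windows of length $k$. Thus any nonnegative sequence $c^t$ determined by the run satisfies

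$$\mathbb Ec^{\hat s}\le4[c],\qquad\mathbb E\sum_{i=\hat s}^{\hat t-1}c^i\le4H[c],\qquad\mathbb E\Big((\hat t-\hat s)\sum_{i=\hat s}^{\hat t-1}c^i\Big)\le8H^2[c].\tag{11}$$

Together with Lemma 1, this proves the first bound in (9). Next,

$$|\mu|\le\frac2H\Big|u^{\hat t}-\sum_{s\le\hat t}\theta^{\hat t-s}(\bar b^s+\bar\xi^s)\Big| .$$

Use Cauchy–Schwarz for the biases and orthogonality of martingale differences for the noise. This yields

$$\mathbb E|\mu|^2\lesssim H^{-2}\big([|u|^2]+H^2\beta^2+H\nu^2/N\big)\lesssim\Gamma/H .$$

The increments of the mean are

$$\bar x^{t+1}-\bar x^t=-2\gamma(u^t-\theta u^{t-1})-\gamma\theta\alpha_{t+1}u^t .$$

Their averaged second moment is $O(H\Gamma/L^2)$. Cauchy–Schwarz and (11) give the third bound in (9).

Finally, let $N>1$. Then $X_\perp^{t+1}-X_\perp^t=-\eta(R^t+B^t+\Xi^t)_\perp$ and $\rho\eta\le3/H$. Apply the third inequality of (11) to the terms $R+B$. Apply orthogonality and the second inequality to $\Xi$. The left side of (10) is then $O([\|R\|^2]+\beta^2+\nu^2/H)$, and Lemma 1 gives $[\|R\|^2]\le N\Gamma/H$. ∎

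### B. Proof of Theorem 1

Suppose the outputs are independent given $\mathcal F$, and their averaged local gradient has conditional mean $\mu$. For any $\mathcal F$-measurable vectors $w_n$, the variance decomposition gives

$$\mathbb E\mathcal G\le\mathbb E|\mu|^2+\frac1{N^2}\sum_n\mathbb E|\nabla f_n(y_n)-w_n|^2.\tag{12}$$

Below, $C$ is a large absolute constant and $M=\lceil CL\Delta/(H\epsilon^2)\rceil$. We always have $H\le N$, so (3) ensures $M\ge2H$.

**Part (a).** Use the shared version with $H=\lfloor\sqrt\kappa\rfloor$ and $S=\lceil C\sigma^2/(NH\epsilon^2)\rceil$. There is one block, with $\beta=0$ and $\nu^2\le\sigma^2/(NS)$. Hence $\Gamma\le12H\epsilon^2/C$.

If $\kappa\le\sqrt N$, take $w_n=\nabla f_n(x^{\hat t})$. By (9), the last term of (12) is $O(H^3\Gamma/N)$, which is $O(\Gamma/H)$ since $H^4\le N$.

If the costs are identical, take $w_n=0$. That term is then $O(\Gamma/N)$, which is $O(\Gamma/H)$ since $H\le N$.

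In both cases, $\mathbb E\mathcal G\lesssim\epsilon^2/C$ and $L^2\mathbb E\mathcal C\lesssim H^3\Gamma\lesssim\kappa^2\epsilon^2/C$. The cost is $MS$, and $M(\lceil S/E\rceil+\tau)$ synchronous rounds suffice.

**Part (c).** Use the isolated version with $H=N$ and $S=\lceil C\sigma^2/(N\epsilon^2)\rceil$. Let $\Gamma_n$ and $\mu_n$ refer to agent $n$'s run. By (2), $\frac1N\sum_n\Gamma_n\le12N\epsilon^2/C$. Apply (12), conditioning on all the runs and their times $\hat t$, with $w_n=0$ and $\mu=\frac1N\sum_n\mu_n$. By Jensen's inequality and (9),

$$\mathbb E\mathcal G\lesssim\frac1N\sum_n\frac{\Gamma_n}H+\frac1{N^2}\sum_n\Gamma_n\lesssim\epsilon^2/C .$$

The cost is $MS$.

**Part (b).** If $\kappa<46^2$, apply part (a) with $\kappa=1$. Otherwise, use the envelope version with

$$H=\lfloor\sqrt\kappa\rfloor,\quad m=\Big\lceil\frac{2N}{H^2}\Big\rceil,\quad J=\lceil\log_m(NH)\rceil,\quad S=\Big\lceil\frac{CJ\sigma^2}{NH\epsilon^2}\Big\rceil .$$

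Then $H\ge46$ and $J\lesssim\Lambda$. Also, $2\le m\le3N/H^2$, which implies (7).

*Step 1: the envelope.* The objective in (4) is strongly concave. Its maximizer satisfies $y_n^*(x)=x+\nabla f_n(y_n^*(x))/\rho$ and is therefore $\frac43$-Lipschitz in $x$. By Danskin's theorem and this equation,

$$\nabla h_n(x)=\nabla f_n(y_n^*(x)),\qquad y_n^*(x_n^t)=\bar x^t+r_n^t/\rho.\tag{13}$$

In particular, $\nabla h_n$ is $2L$-Lipschitz. Choosing $y=\bar x$ in (4) shows that $\Psi(X)\ge F(\bar x)$.

With $c_n=g_n^0-\bar g^0$, smoothness gives

$$h_n(z_n^0)+\frac\rho2|z_n^0|^2=\max_y\Big\{f_n(y)-\langle c_n,y\rangle-\frac\rho2|y|^2\Big\}\le f_n(0)+\frac{|\nabla f_n(0)-c_n|^2}{2(\rho-L)} .$$

The mean of the last numerator, over agents and samples, is at most $|\nabla F(0)|^2+L\Delta\le3L\Delta$. Since $\bar z^0=0$ and $\rho\ge4L$, we obtain $\Delta_0\le2\Delta$.

*Step 2: the estimator.* Condition on the current iterate and drop the agent index. Put $v=\sigma^2/S$, $a=\nabla f(y^*)$ and $e_j=L^2\mathbb E|y^{(j)}-y^*|^2$. By (5) and (13),

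$$e_0=\frac{|r|^2}{4m^2},\qquad e_{j+1}\le\frac{e_j+vm^{-j}}{4m^2}.$$

Induction gives

$$e_j\le m^{-j-1}\big(v+4^{-j-1}|r|^2\big).\tag{14}$$

Both $g^{(j)}$ and $\tilde g^{(j)}$ therefore have mean squared distance at most $m^{-j}(2v+4^{-j}|r|^2)$ from $a$. Consequently, the estimator (6) satisfies

$$\mathbb E|g-a|^2\le2(2v+|r|^2)+8\sum_{j=1}^J\big(2v+4^{-j}|r|^2\big)\le20Jv+5|r|^2 .$$

Its mean telescopes to $\mathbb E\nabla f(y^{(J)})$, so its squared bias is at most $e_J\le(v+|r|^2)/(NH)$. Level $j\ge1$ uses at most $3Sm^j$ calls, so the expected cost is at most $4JS$.

*Step 3: bounding $\Gamma$.* Insert these estimates into the definition of $\Gamma$ and apply Lemma 1:

$$\Gamma\le\frac{16L\Delta}M+\frac{83Jv}N+\frac{23}N[\|R\|^2]\le\frac{99H\epsilon^2}C+\frac{23}H\Gamma .$$

As $H\ge46$, it follows that $\Gamma\lesssim H\epsilon^2/C$.

*Step 4: the output.* First consider the ideal output $Y^*=(y_n^*(x_n^{t_n}))_n$, whose local gradients are $a_n^{t_n}$. In (12), take $w_n=-\rho(x_n^{\hat t}-\bar x^{\hat t})$. Since

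$$A^{\hat s}+\rho X_\perp^{\hat t}=R^{\hat s}+\rho\big(X_\perp^{\hat t}-X_\perp^{\hat s}\big),$$

Lemma 2 gives $\mathbb E\mathcal G(Y^*)\lesssim\Gamma/H$. By (13) and Lemma 2,

$$L^2\mathbb E\mathcal C(Y^*)\lesssim H^3\Gamma+\frac{N\Gamma}{Hm^2}\lesssim H^3\Gamma .$$

By (14) and (10), the actual output satisfies

$$L^2\mathbb E\|Y-Y^*\|^2\le\frac{v+\mathbb E\|R^{\hat s}\|^2}{NH}\lesssim\frac{\epsilon^2}C .$$

Both $\sqrt{\mathcal G}$ and $L\sqrt{\mathcal C}$ are $L$-Lipschitz in $\|\cdot\|$. Hence $Y$ is an $(\epsilon,\kappa)$-solution for large $C$.

The iterations cost at most $4JSM$ calls per agent in expectation. The output costs at most $2Sm^{J-1}\le2SNH\le2SM$, because $M\ge N^2/H\ge NH$. By (3), the initialization costs at most $1+L\Delta\sigma^2/(N^4\epsilon^4)$. Adding these terms proves (b). ∎

### C. Proof of Theorem 2

We use the chain, random rotation and Bernoulli oracle technique of [15], [16]. We modify the chain so that all its partial derivatives are nonpositive everywhere. We also make the confining quadratic too weak to cancel them.

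**Lemma 3** *There is an absolute $c>0$ with the following property. Let $k\ge1$, $0\le\delta<\infty$ and $0<\zeta^2\le cL\Delta$. In some dimension there is a random $L$-smooth function $f$, with $f(0)-\inf f\le\Delta$ and an oracle obeying Assumption 3, such that any algorithm whose outputs satisfy*

$$\mathbb E\Big|\frac1k\sum_{n=1}^k\nabla f(y_n)\Big|^2\le\frac{\zeta^2}k,\qquad\mathbb E\,\frac1k\sum_{n=1}^k|y_n-\bar y|^2\le\delta^2$$

*makes at least $c\,\frac{L\Delta}{\zeta^2}\big(1+\frac{\sigma^2}{\zeta^2}\big)$ calls in expectation. The expectations include the choice of $f$.*

*Proof:* We work at unit scale first, with parameters $d\ge1$ and $\pi\in(0,1]$.

*Step 1: a monotone chain.* Fix smooth, nonnegative, nondecreasing functions $\psi$ and $\omega$ that are bounded together with their first two derivatives. Require $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\omega'=1$ on $[-1,1]$. For $x\in\mathbb R^d$, with $x_0=1$, define

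$$q_j(x)=\int_0^{-x_j}\psi(s)\,ds-\psi(x_{j-1})\omega(x_j),\qquad q=\sum_{j=1}^dq_j .$$

Each $\nabla q_j$ is bounded, the Hessian of $q$ is tridiagonal with bounded entries, and $q(0)-\inf q=O(d)$. Moreover,

$$\partial_jq=-\psi(-x_j)-\psi(x_{j-1})\omega'(x_j)-\psi'(x_j)\omega(x_{j+1})\le0,\tag{15}$$

with the last term absent for $j=d$. If $j$ is the first index with $x_j<1$, then $\partial_jq(x)\le-1$. The first term gives this when $x_j\le-1$, and the second gives it otherwise.

Let $i(x)$ be the largest $i\in\{0,\dots,d\}$ with $|x_i|>\frac14$. Then $\nabla q_j(x)=0$ for $j\ge i(x)+2$. With $z\sim\mathrm{Bernoulli}(\pi)$ and $q_{d+1}=0$, the vector

$$g(x,z)=\sum_{j\le i(x)}\nabla q_j(x)+\frac z\pi\nabla q_{i(x)+1}(x)\tag{16}$$

is unbiased for $\nabla q(x)$ and has variance $O(1/\pi-1)$.

*Step 2: embedding.* Let $U\in\mathbb R^{p\times d}$ have uniformly random orthonormal columns. Let $P(y)=y\,\vartheta(|y|^2/\varrho^2)$, where $\vartheta$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Then $|P|\le2\varrho$, $DP=O(1)$ and $D^2P=O(1/\varrho)$. Define

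$$f(y)=q(U^\top P(y))+\frac\lambda2|y|^2,$$

with oracle $DP(y)^\top Ug(U^\top P(y),z)+\lambda y$. The gradient of the first term has norm at most $C_1\sqrt d$, for an absolute $C_1\ge1$. Choose

$$\delta'=2\sqrt k\,\delta,\qquad\lambda=\frac1{2k(1+\delta')},\qquad\varrho=\delta'+\frac{C_1\sqrt d+1}\lambda .$$

Since $\varrho\ge\sqrt d$, there is an absolute $C_0$ such that $f$ is $C_0$-smooth, $f(0)-\inf f\le C_0d$, and the oracle variance is at most $C_0(1/\pi-1)$.

*Step 3: cancellation is limited.* Suppose that $|y_n-\bar y|\le\delta'$ and $(U^\top P(y_n))_d<1$ for all $n$. We claim that

$$\Big|\frac1k\sum_n\nabla f(y_n)\Big|^2\ge\frac1{4k}.\tag{17}$$

If $|\bar y|\ge\varrho-\delta'$, the norm is at least $\lambda|\bar y|-C_1\sqrt d\ge1$.

Otherwise, $P$ is the identity near every $y_n$. Let $k_j$ count the points for which $j$ is the first index with $(U^\top y_n)_j<1$, so that $\sum_jk_j=k$. If $k_j\ge1$, then $(U^\top\bar y)_j\le1+\delta'$. By (15), the component of the averaged gradient along column $j$ of $U$ is at most

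$$-\frac{k_j}k+\lambda(1+\delta')\le-\frac{k_j}{2k}.$$

Summing squares and using $\sum_jk_j^2\ge k$ proves (17).

*Step 4: the end of the chain stays hidden.* Suppose the expected number of calls is at most $d/(32\pi)$. Stop the algorithm after $Q=\lfloor d/(8\pi)\rfloor$ calls, returning zeros if it asks for more. By Markov's inequality, this changes the output with probability at most $\frac14$.

Let $\ell_t$ count the successes among the first $t$ oracle coins. Then $\Pr(\ell_Q\ge d)\le\frac18$. Fix coins with $\ell_Q<d$, and fix the algorithm's internal randomness.

Consider a modified run. At call $t$, replace $i(x)$ in (16) by the largest $i\le\ell_{t-1}$ with $|x_i|>\frac14$. The answer then involves only the first $\ell_t$ columns of $U$. By induction, query $t$ depends only on the first $\ell_{t-1}$ columns, and the outputs depend only on the first $\ell_Q$ columns.

Given those columns, each later column is uniform on a unit sphere in a subspace of dimension at least $p-d$. For the query or output $y$ in question, Chebyshev's inequality shows that its inner product with $P(y)$ exceeds $\frac14$ in magnitude with probability at most $64\varrho^2/(p-d)$.

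There are at most $(Q+k)d$ such events. For large $p$, their union has probability at most $\frac18$. Outside it, the true and modified runs coincide, and $|(U^\top P(y_n))_d|\le\frac14$ for every $n$.

Finally, the consensus bound and Markov's inequality give $\max_n|y_n-\bar y|\le\delta'$ except with probability $\frac14$. The failure probabilities total at most $\frac34$. By (17), the expected squared norm of the averaged gradient is at least $1/(16k)$.

*Step 5: scaling.* Apply the construction with consensus tolerance $L\delta/(5C_0\zeta)$, and use

$$y\mapsto\frac{25C_0\zeta^2}Lf\Big(\frac{Ly}{5C_0\zeta}\Big),\qquad d=\Big\lfloor\frac{L\Delta}{25C_0^2\zeta^2}\Big\rfloor,\qquad\frac1\pi=1+\frac{\sigma^2}{25C_0\zeta^2}.$$

This instance has the required smoothness, gap and variance, and $d\ge1$ for small $c$. Gradients are multiplied by $5\zeta$, so the lower bound becomes $25\zeta^2/(16k)>\zeta^2/k$. Hence more than $d/(32\pi)$ expected calls are necessary. ∎

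We now apply Lemma 3 three times. In each case, a bound for a random instance implies the same worst-case bound.

*Orthogonal local costs.* Take independent copies $f^{(1)},\dots,f^{(N)}$ with $k=1$ and $\zeta^2=2N\epsilon^2$. Split $y$ into $N$ blocks $y^{[n]}$ and set $f_n(y)=f^{(n)}(y^{[n]})$. Then (2) holds, and

$$\mathcal G(Y)=\frac1{N^2}\sum_n\big|\nabla f^{(n)}(y_n^{[n]})\big|^2 .$$

If $\mathbb E\mathcal G\le\epsilon^2$, at least half of the $N$ squared norms have expectation at most $\zeta^2$. For each such $n$, the whole network is a randomized algorithm for $f^{(n)}$, with the other copies serving as internal randomness. Lemma 3 bounds the number of calls to oracle $n$. Thus, for every $\kappa\le\infty$,

$$K\gtrsim\frac{L\Delta}{N\epsilon^2}+\frac{L\Delta\sigma^2}{N^2\epsilon^4}.\tag{18}$$

*Identical costs below saturation.* This reduction follows the idea of the Goldstein lower bound in [8]. For $\kappa\le N^2$, give every agent the same function from Lemma 3, with smoothness $L/\kappa$, $k=1$ and $\zeta=2\epsilon$. Since

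$$|\nabla f(\bar y)|\le\sqrt{\mathcal G}+(L/\kappa)\sqrt{\mathcal C},$$

an $(\epsilon,\kappa)$-solution has $\mathbb E|\nabla f(\bar y)|^2\le\zeta^2$. Counting the calls of all agents gives

$$NK\gtrsim\frac{L\Delta\sigma^2}{\kappa\epsilon^4}.\tag{19}$$

*Identical costs at saturation.* For finite $\kappa$, give every agent the same function from Lemma 3, with $k=N$, $\zeta^2=N\epsilon^2$ and $\delta=\kappa\epsilon/L$. Then

$$NK\gtrsim\frac{L\Delta\sigma^2}{N^2\epsilon^4}.\tag{20}$$

Condition (3) ensures the hypothesis on $\zeta$ in all three applications, and all three instances satisfy (2). Bounds (18) and (19) prove part (a). Bounds (19) and (20) prove part (b). ∎
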